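# Reinforcement Learning without Resets and Mistake Bounded Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Mansour (1999) turned mistake bounded algorithms into algorithms that find a near-best strategy in a POMDP, assuming a finite horizon and the ability to reset. We remove both assumptions and determine the resulting regret. An agent with two actions takes $T$ steps in an arbitrary environment. It competes with the best average reward that a strategy from a given class sustains from every history, with bias span at most a known bound $B$.

We show that for every class of at least two memoryless strategies, deterministic or stochastic, the exponent of $T$ in the minimax regret is $(\beta+1)/(\beta+2)$. Here $\beta$ is the growth exponent of the number of strategies that can be told apart in $H$ steps. A deterministic memoryless class has sublinear regret exactly when it has a finite mistake bound, and then $\beta$ is an integer. For smooth, nondegenerate stochastic classes with $k$ parameters the exponent is $(k+2)/(k+4)$. We also convert any realizable algorithm with mistake bound $d$, used as a black box, into an agent with regret $\tilde O((BT)^{(d+1)/(d+2)})$. This exponent is optimal.

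## 1 Introduction

A central goal of reinforcement learning is an agent that improves while it lives through a single stream of experience, in an environment far too complex to model. Such an agent cannot hope to be optimal. It can hope to do as well as the best member of a restricted class of strategies $\mathcal F$. We ask for which classes this is possible, and at what rate.

The question is well studied when the horizon $H$ is finite and the agent can reset the environment. Kearns, Mansour and Ng [KMN99] showed that finite VC dimension then suffices in any Partially Observable Markov Decision Process (POMDP), with a number of trajectories exponential in $H$. Mansour [Man99] showed that an algorithm that learns $\mathcal F$ with $d$ mistakes makes this number polynomial in $H$ for fixed $d$. Later work related the cost to log-loss prediction [PM01], to channel capacity [ECMR24] and, in fully observable environments, to the spanning capacity [JLR+23, LLS+26]. The undiscounted infinite-horizon return appears among the standard criteria listed in [Man99], but the reduction given there does not cover it.

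Without resets some assumption is needed, since one wrong action may lead to a trap. We assume only that the strategy we compete with can recover. Wherever it takes over, it earns an average reward $\rho$, up to an expected shortfall of $B$. We call $B$ the span, and we measure the regret relative to $\rho T$. Nothing is assumed about the other strategies, the number of states, or mixing.

Recoverability assumptions of this kind go back to de Farias and Megiddo [dFM06] and Ryabko and Hutter [RH08]. Even-Dar, Kakade and Mansour [EKM05] treat finite connected POMDPs without resets. Dong, Van Roy and Zhou [DVZ22] treat arbitrary environments, with a guarantee that depends on the distortion of a finite state representation. The closest result to ours is that of Azar, Lazaric and Brunskill [ALB13]. For a finite set of policies in an MDP, whose best member has bounded span, they obtain regret $\tilde O(\sqrt{|\mathcal F|T})$. Their algorithm evaluates the policies one at a time, so it does not apply to infinite classes.

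In this work we show that the regret is governed by the *identification number* $N_{\mathcal F}(H)$. This is the largest number of strategies from $\mathcal F$ that an examiner can tell apart in $H$ steps of interaction. Let $H^*$ be the horizon at which $H^2N_{\mathcal F}(H)$ reaches $BT$. Suppose that the strategies are *memoryless*, meaning that they depend only on the last observation. Under mild conditions, the minimax regret is then

$$BT/H^*,$$

up to logarithmic factors and the square of a mistake bound (Theorem 6.1). If $N_{\mathcal F}(H)$ grows like $H^\beta$, the regret for large $T$ is $(BT)^{(\beta+1)/(\beta+2)}$ up to logarithmic factors. For classes of at least two memoryless strategies this has the following consequences.

* A deterministic class has linear regret if its mistake bound is infinite. Otherwise its regret is, up to logarithmic factors, one of $T^{1/2},T^{2/3},T^{3/4},\ldots$, and each of these rates occurs. The one-mistake class that serves as the example in [Man99], over infinitely many observations, has rate $T^{2/3}$.
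* A smooth, nondegenerate stochastic class with $k$ parameters has rate $T^{(k+2)/(k+4)}$. For example, competing with the best way to choose actions by tossing a biased coin costs $T^{3/5}$.

Our upper bounds also hold for strategies that depend on the entire history. In the black-box setting of [Man99], a realizable algorithm with $d$ mistakes gives regret $O((d+1)(BT)^{(d+1)/(d+2)}\log^2T)$, in time polynomial in $T$ for fixed $d$.

The natural approach is to cut time into blocks of length $H$, as in [ADT12], and to run Exp4 [ACFS02] on the blocks. Its usual analysis gives only the exponent $(\beta+2)/(\beta+3)$, since the reward of a block may fluctuate by $H$. We instead fix a target reward, and divide each step's surplus over the target among the strategies according to their posterior probability of being in control. The update is linear, so the total weight records the agent's surplus with no variance term. Fluctuations then matter only for the strategy we compete with, and for that strategy the span controls them. A separate search finds the target. The linear update is in the spirit of Prod [CMS07], and the credits are per-decision importance weights [PSS00].

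We work with two actions, as does [Man99], and the agent knows $B$ and $T$. The lower bounds are for memoryless classes, and the hard POMDPs depend on $T$. Apart from the black-box result, we make no claim about running time.

Section 2 sets up the model. Section 3 analyzes a single phase of the agent, which contains the main idea, and Section 4 builds the agent from such phases. Section 5 proves the lower bounds, and Section 6 derives the rates.

## 2 Preliminaries

### 2.1 Environments and regret

The actions are $\{0,1\}$, the rewards lie in $[0,1]$, and the observations come from an arbitrary nonempty set. A *history* is a sequence $h=(o_0a_1r_1o_1\ldots a_tr_to_t)$. An *environment* specifies the distribution of $o_0$ and, for each history and action, the distribution of the next reward and observation. To avoid questions of measurability, these distributions have finite support. Every finite POMDP with finitely many reward values is an environment. A history is *reachable* if it has positive probability under some choice of actions.

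A *strategy* $f$ maps each history $h$ to the probability $f(h)$ of action 1. It is *deterministic* if its values lie in $\{0,1\}$. For a memoryless strategy we write $f(o)$.

Let $B$ be a positive integer. We say that $f$ *sustains* $\rho\in[0,1]$ *with span* $B$ if there is a function $\phi$ from the reachable histories to $[0,B]$ such that, at every reachable $h$,

$$E_f[\,\rho-r+\phi(h')\mid h\,]\le\phi(h). \tag{1}$$

Here $r$ and $h'$ are the reward and the history after one step of $f$. A strategy that sustains $\rho$ also sustains every smaller value.

Inequality (1) is a one-sided form of the usual bias equation, and it follows from a bounded reward averaging time in the sense of [DVZ22]. To see this, let $D_n(h)$ be $n\rho$ minus the expected reward of $f$ in the $n$ steps after $h$, and suppose that $|D_n(h)|\le B/2$ for all $n$ and $h$. By Fatou's lemma, $\phi=B/2+\liminf_nD_n$ satisfies (1). In particular, a memoryless strategy that induces a single recurrent class in a finite POMDP sustains its average reward with some finite span.

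The agent knows $\mathcal F$, $B$ and $T\ge2$, and takes $T$ consecutive steps. The *minimax regret* is

$$R_{\mathcal F}(T,B)=\inf_{\text{agents}}\ \sup_{M,\rho}\ E\Big[\rho T-\sum_{t=1}^Tr_t\Big].$$

The supremum is over all environments $M$ and values $\rho$ such that some $f\in\mathcal F$ sustains $\rho$ in $M$ with span $B$.

### 2.2 Mistake bounded algorithms

A deterministic online algorithm $A$ has *mistake bound* $d$ for a deterministic class $\mathcal F$ if it mispredicts at most $d$ times on any sequence of histories labeled by a member of $\mathcal F$ [Lit88]. Following [Man99], we call $A$ *realizable* if its current prediction rule always belongs to $\mathcal F$.

For stochastic strategies we use the sequential fat-shattering dimension [RST15]. Let $0<\alpha\le1$. An *$\alpha$-tree* for a class $V$ is a complete binary tree with a pair $(h,s)$ at each internal node and a strategy $f\in V$ at each leaf. We require $f(h)\le s$ at each ancestor where the path to the leaf turns left, and $f(h)\ge s+\alpha$ where it turns right. Let $d_\alpha(V)$ be the supremum of the depths of such trees, with $d_\alpha(\emptyset)=-1$.

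For a memoryless class the histories in the tree may be replaced by observations. For a deterministic class, $d_\alpha$ is the optimal mistake bound, for every $\alpha$ [Lit88].

### 2.3 The identification number

An *$H$-step test* presents a strategy with a starting history and answers its next $H$ actions as some environment would. It then outputs a guess, based on the resulting continuation. Let $N_{\mathcal F}(H)$ be the largest $n$ for which there are $f_1,\ldots,f_n\in\mathcal F$, not necessarily distinct, and an $H$-step test with the following property. When the test is run on $f_i$, for a uniformly random $i$, it guesses $i$ with probability at least $3/4$.

By averaging, the test can be taken to be deterministic. It is then a binary tree of depth $H$ with a guess at each leaf. Let $C_{\mathcal F}(H)$ be the largest number of leaves of such a tree that members of $\mathcal F$ can reach. Each leaf contributes at most $1/n$ to the success probability, so $N_{\mathcal F}(H)\le\frac43C_{\mathcal F}(H)$. For a deterministic class we also have $N_{\mathcal F}(H)\ge C_{\mathcal F}(H)$.

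If $A$ has mistake bound $d$, a reachable leaf is determined by the places where $A$ errs on the path to it. Hence $C_{\mathcal F}(H)\le(H+1)^d$.

A strategy $g$ is *$H$-close* to $\mathcal F$ if, for every $H$-step test, there is an $f\in\mathcal F$ such that the continuations under $g$ and $f$ are within total variation distance $1/16$. Every member of $\mathcal F$ is $H$-close to $\mathcal F$.

### 2.4 Probabilistic tools

We use the inequalities of Hoeffding and Pinsker, and two other standard facts. *Ville's inequality* says that a nonnegative supermartingale that starts at 1 ever reaches $x$ with probability at most $1/x$. The *Chernoff bound* says that if each of $j$ trials succeeds with conditional probability at least $p$, then the probability of at most $pj/2$ successes is at most $e^{-pj/8}$.

## 3 A single phase

In this section and the next we fix integers $H\ge B$ and $N\ge N_{\mathcal F}(H)$, and we set

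$$K=16N,\qquad\lambda=\frac1{64KH}.$$

A phase starts at an arbitrary reachable history. It receives a target $\rho\in[0,1]$ and a finite pool of strategies, all $H$-close to $\mathcal F$, with probabilities $p(g)>0$. It draws one strategy $G$ from $p$ and follows it. The experience is useful to the other strategies for as long as the actions do not single out $G$. We first show that this is often the case for all $H$ steps.

Let $z$ be a continuation of the starting history by at most $H$ steps, and let $z_t$ be its prefix of $t$ steps. Let $g[z]$ be the product of the probabilities that $g$ gives to the actions in $z$. Let $e(z)$ be the product of the probabilities of the environment's answers. Thus $g$ produces $z$ with probability $\Pr_g[z]=e(z)g[z]$. Put

$$m(z)=\sum_gp(g)g[z].$$

We consider only continuations with $e(z)m(z)>0$. We say that $g$ is *exposed* on $z$ if $g[z']>Km(z')$ for some prefix $z'$ of $z$, possibly $z$ itself. The next lemma is a random coding argument, as in [Sha57].

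**Lemma 3.1** *If $G$ is drawn from $p$ and run for $H$ steps, then $G$ is exposed with probability at most $15/16$.*

**Proof:** Assume otherwise. Draw $g_1,\ldots,g_{N+1}$ independently from $p$, and run $g_i$ for a uniformly random $i$. Guess the least index whose strategy is exposed, or 1 if there is none.

For $j\ne i$, the strategy $g_j$ is independent of the continuation, whose law is $e(z)m(z)$. Given $g_j$, the ratio $g_j[z_t]/m(z_t)$ is therefore a nonnegative supermartingale that starts at 1. So $g_j$ is exposed with probability at most $1/K$, and the guess is correct with probability at least $15/16-N/K=14/16$.

Fix $g_1,\ldots,g_{N+1}$ that achieve this probability. This also fixes an $H$-step test. Keep the test, and replace each $g_i$ by a member of $\mathcal F$ within distance $1/16$ of it on this test. The success probability remains at least $13/16$, which contradicts $N\ge N_{\mathcal F}(H)$. □

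We now define the phase. Let $\mu(z)$ be the sum of $p(g)g[z]$ over the strategies $g$ that are not exposed on $z$. We call $g$ *active* on $z$ if it is not exposed on $z$, and $\mu(z')\ge m(z')/32$ for every prefix $z'$ of $z$. All strategies are active at the start, and an inactive strategy stays inactive. The *credit* of $g$ is

$$v_g(z)=\begin{cases}g[z]/\mu(z)&\text{if }g\text{ is active on }z,\\0&\text{otherwise.}\end{cases}$$

Note that $0\le v_g(z)\le32K$.

The phase follows $G$ until $G$ becomes inactive or $H$ steps have passed. Step $t$ is *counted* if $G$ is active on $z_t$. So every step of the phase is counted, except possibly the last. For each $g$ in the pool the phase returns the multiplier

$$y_g=1+\lambda\sum_{t\text{ counted}}v_g(z_t)(r_t-\rho).$$

Since $32K\lambda=1/(2H)$, we have $y_g\in[1/2,3/2]$.

**Lemma 3.2** *A phase has the following properties.*

1. *It lasts $H$ steps with probability at least $1/32$.*
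2. *$\sum_gp(g)y_g=1+\lambda\sum_{t\text{ counted}}(r_t-\rho)$.*
3. *For every $g$ in the pool and every continuation $z$ of $t\ge1$ steps,*
$$v_g(z)\Pr[\text{the phase reaches }z\text{ and counts step }t]=\Pr\nolimits_g[z]\cdot\mathbf 1[g\text{ is active on }z].$$

**Proof:** Imagine that $G$ runs for all $H$ steps. By Lemma 3.1 it is never exposed with probability at least $1/16$. Consider the minimal continuations $z$ with $\mu(z)<m(z)/32$. The probability of reaching one of them with $G$ unexposed is $\sum_ze(z)\mu(z)\le\sum_ze(z)m(z)/32\le1/32$. So $G$ stays active with probability at least $1/32$.

If some strategy is active on $z$, then the active strategies are exactly the unexposed ones. In that case $\sum_gp(g)v_g(z)=1$, which gives the second property. In the same case the probability on the left side of the third property is $e(z)\mu(z)$. This gives the third property when $g$ is active. When $g$ is inactive, both sides are zero. □

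The second property says that the average multiplier records the agent's surplus exactly. It remains to show that a good strategy does not lose weight quickly. The strategies in our pool will imitate a good strategy $f$ only until they err, so we state the result in that form.

A history $h$ is a *mistake* of $g$, with respect to $f$, if $|g(h)-f(h)|>1/H$. Define $\tilde y_g$ like $y_g$, but omit the step taken at the first mistake of $g$ in the phase, and all later steps. The agent does not compute $\tilde y_g$.

**Theorem 3.3** *If $f$ sustains $\rho$ with span $B$, then every $g$ in the pool satisfies*

$$E[1/\tilde y_g]\le1+25\lambda B.$$

**Proof:** We identify a continuation with the history at its end. Let $I_t$ indicate that $g$ is active on $z_t$ and that none of $z_0,\ldots,z_{t-1}$ is a mistake. In particular $I_0=1$. Along any continuation define

$$x_0=1,\qquad x_t=x_{t-1}+\lambda I_tv_g(z_t)(r_t-\rho).$$

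Then $|x_t-x_{t-1}|\le1/(2H)$ and $x_t\in[1/2,3/2]$. The counted steps form an initial segment of the phase, so

$$\frac1{\tilde y_g}-1=\sum_{t\text{ counted}}\Big(\frac1{x_t}-\frac1{x_{t-1}}\Big)=\lambda\sum_{t\text{ counted}}v_g(z_t)\frac{I_t(\rho-r_t)}{x_tx_{t-1}}.$$

The $t$th term is a function of $z_t$. By the third part of Lemma 3.2,

$$E[1/\tilde y_g]-1=\lambda\,E_g\Big[\sum_{t=1}^H\frac{I_t(\rho-r_t)}{x_tx_{t-1}}\Big], \tag{2}$$

where $E_g$ refers to running $g$ for $H$ steps.

We replace the coefficient of $\rho-r_t$ by one that is known before step $t$. Let $J_t$ indicate that $I_{t-1}=1$ and that $z_{t-1}$ is not a mistake. Let $w_t=J_t/x_{t-1}^2\in[0,4]$. Since $I_t\le J_t\le I_{t-1}$, we have $I_t\ne J_t$ for at most one $t$. Also $|1/(x_tx_{t-1})-1/x_{t-1}^2|\le4/H$. Hence the sum in (2) is at most $8+\sum_tw_t(\rho-r_t)$.

Write $\phi_t=\phi(z_t)$. The quantity $\phi_t-r_t$ ranges over an interval of length $B+1\le2B$. If $z_{t-1}$ is not a mistake, (1) therefore gives

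$$E_g[\rho-r_t+\phi_t\mid z_{t-1}]\le\phi_{t-1}+2B/H.$$

We multiply by $w_t$, which is determined by $z_{t-1}$ and vanishes at a mistake, and sum over $t$:

$$E_g\sum_{t=1}^Hw_t(\rho-r_t)\le8B+E_g\sum_{t=1}^Hw_t(\phi_{t-1}-\phi_t)\le8B+E_g\Big[w_1\phi_0+\sum_{t=1}^{H-1}(w_{t+1}-w_t)\phi_t\Big].$$

The sequence $J_t$ is nonincreasing, and $1/x^2$ is 16-Lipschitz on $[1/2,3/2]$. Thus $w_{t+1}-w_t\le8/H$. Since $w_1\le1$ and $0\le\phi_t\le B$, the last bracket is at most $9B$. So (2) is at most $\lambda(8+17B)\le25\lambda B$. □

## 4 General mistake bounded algorithms

We now chain phases together. The class may be infinite, so the pool grows over time. After each phase we guess, at each history just seen, that a strategy in the pool has erred there, and we give a little weight to its corrected version. Branching on the position of a mistake is the idea of [Man99]; it is also the basis of [BPS09]. For stochastic strategies the correction itself has to be guessed, which leads to the following definition.

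A *$(d,\Gamma)$-tracker* for $\mathcal F$, where $\Gamma\ge1$, has a set of states. Each state $U$ carries a strategy $g_U$ that is $H$-close to $\mathcal F$. There is an initial distribution over the states, and a distribution $\texttt{next}(U,h)$ over the states for each state $U$ and history $h$. All these distributions have finite support. For each $f\in\mathcal F$ it must be possible to call some states *valid*, and to give each valid state a *budget* $b(U)\in\{0,\ldots,d\}$, so that:

* the initial distribution gives probability at least $1/\Gamma$ to the valid states;
* if $U$ is valid and $h$ is a mistake of $g_U$ with respect to $f$, then $\texttt{next}(U,h)$ gives probability at least $1/\Gamma$ to the valid states of smaller budget.

The algorithm `pursue`$(\rho)$ keeps weights $W(U)$, starting from the initial distribution. It repeatedly runs a phase whose pool has one entry $g_U$ for each state of positive weight, with probabilities proportional to $W$. After the phase it multiplies each $W(U)$ by its multiplier $y_U$. Then, for each $U$ and each history $h$ at which the phase took an action, it adds $(W(U)/T)\,\texttt{next}(U,h)$ to $W$. These additions are made simultaneously. (See Figure 1.)

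The *deficit* of `pursue`$(\rho)$ after $n$ steps is $\sum_{t\le n}(\rho-r_t)$.

**Lemma 4.1** *Let $P=c(d+1)HN\ln(\Gamma T)$ and $\epsilon=cB/H$, for a sufficiently large absolute constant $c$. Assume that some $f\in\mathcal F$ sustains $\rho$ with span $B$, and start* `pursue`$(\rho)$ *at any reachable history. With probability at least $1-T^{-2}$, for every $n\le T$ the deficit after $n$ steps is at most $P+\epsilon n$.*

**Proof:** Let $\delta=T^{-4}$, and let $Z_j$ be the total weight after $j$ phases. We bound $Z_j$ from both sides.

By Lemma 3.2, a phase of $\ell$ steps multiplies the total weight by

$$\Big(1+\lambda\sum_{t\text{ counted}}(r_t-\rho)\Big)(1+\ell/T).$$

Each phase has at most one uncounted step. So if the first $j$ phases take at most $T$ steps and end with deficit $D_j$, then

$$\ln Z_j\le\lambda(j-D_j)+1. \tag{3}$$

For the lower bound let $\kappa=1/(3\Gamma T)$ and

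$$\Psi=\sum_{U\text{ valid}}W(U)\kappa^{b(U)}.$$

Its value after $j$ phases satisfies $\Psi_j\le Z_j$, and $\Psi_0\ge\kappa^{d+1}$. We claim that one phase and its update change $\Psi$ to a value

$$\Psi'\ge\sum_{U\text{ valid}}W(U)\kappa^{b(U)}\tilde y_U,$$

where $W$ denotes the weights before the phase. If the phase takes no action at a mistake of $g_U$, then $\tilde y_U=y_U$, and $U$ itself supplies its term. Otherwise $U$ passes weight at least $W(U)/(2\Gamma T)$ to valid states of smaller budget. This contributes at least

$$\frac{W(U)\kappa^{b(U)-1}}{2\Gamma T}=\frac32W(U)\kappa^{b(U)}$$

to $\Psi'$. Since $\tilde y_U\le3/2$, the claim follows.

By the convexity of $1/x$, the ratio $\Psi/\Psi'$ is at most a weighted average of the numbers $1/\tilde y_U$, with weights fixed before the phase. By Theorem 3.3, $e^{-25\lambda Bj}\Psi_0/\Psi_j$ is therefore a supermartingale. By Ville's inequality, with probability at least $1-\delta$, for all $j$,

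$$\ln Z_j\ge-(d+1)\ln(3\Gamma T)-25\lambda Bj-\ln(1/\delta).$$

Together with (3) this gives

$$D_j\le\frac{(d+1)\ln(3\Gamma T)+\ln(1/\delta)+1}{\lambda}+26Bj.$$

It remains to count the phases. Fix $n\le T$, and let $j_0=\lceil64n/H+256\ln(1/\delta)\rceil$. By Lemma 3.2 and the Chernoff bound, with probability at least $1-\delta$ more than $j_0/64$ of the first $j_0$ phases last $H$ steps. In that case fewer than $j_0$ phases are completed within $n$ steps. An unfinished phase adds at most $H$ to the deficit.

Since $1/\lambda=1024HN$ and $B\le H$, the stated bound follows. The total failure probability is at most $(T+1)\delta\le T^{-2}$. □

The agent does not know which target can be sustained. A large deficit shows that the target was too high. A small deficit shows nothing, since the environment may be generous for a while. We therefore keep an upper bound $u$ on the sustainable reward, and adapt the precision with which we probe below it.

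Let $E_j=P+\epsilon2^j$. The algorithm `search` starts with $u=1$ at level $j=0$. A *trial* at level $j$ sets $\rho=u-E_j/2^j$, and runs a fresh copy of `pursue`$(\max\{\rho,0\})$ for $2^j$ steps. If $\sum(\rho-r_t)$ exceeds $E_j$ during the trial, the trial stops at once and *fails*. Then $u$ is replaced by $\rho$ and the level drops by one. Otherwise the trial *succeeds* and the level rises by one. Since $E_0\ge1$, no trial fails at level 0. (See Figure 2.)

**Lemma 4.2** *Given a $(d,\Gamma)$-tracker, the algorithm* `search` *has expected regret*

$$O\big((d+1)HN\log(\Gamma T)\log T+BT/H\big).$$

**Proof:** Let some $f\in\mathcal F$ sustain $\rho^*$ with span $B$. There are at most $T$ trials, and a trial with a negative target cannot fail. By Lemma 4.1, with probability at least $1-1/T$ no trial with target $\rho\le\rho^*$ fails. The remaining event adds at most 1 to the expected regret, so we ignore it. The *gap* $u-\rho^*$ is then nonnegative and nonincreasing.

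A failed trial at level $j$ has $\rho>\rho^*$, so its regret is at most $E_j+1\le2E_j$. Now consider a trial at level $j$ that starts with gap $\gamma$ and has not failed after $n\le2^j$ steps. Its regret is at most

$$n(\rho^*-\rho)+E_j\le2E_j-n\gamma.$$

Match each failure at level $j$ with the latest earlier success at level $j-1$. Upward and downward moves between two adjacent levels alternate. So distinct failures get distinct successes, and at most one success per level is unmatched.

Consider the $i$th failure at level $j$, counting backward from the last one. This failure and the $i-1$ later ones each lower $u$ by $E_j/2^j$. Its matched success therefore started with gap at least $iE_j/2^j$. That success lasted $2^{j-1}$ steps, so the pair has regret at most

$$2E_j+2E_{j-1}-iE_j/2\le(4-i/2)E_j.$$

The positive terms of this sequence sum to $14E_j$.

An unmatched success at level $j$ has regret at most $2E_j$, and so does an unfinished last trial at that level. Every level visited satisfies $2^j\le2T$. The total regret is thus at most $18\sum_{j:2^j\le2T}E_j=O(P\log T+\epsilon T)$. □

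We can now state the black-box reduction.

**Theorem 4.3** *Let $\mathcal F$ be a class of deterministic strategies, and let $A$ be a realizable algorithm for $\mathcal F$ with mistake bound $d$. There is an agent, using $A$ as a black box, whose expected regret is*

$$O\big((d+1)(BT)^{(d+1)/(d+2)}\log^2T\big).$$

*It uses $O((d+1)(T+1)^{d+1})$ arithmetic operations and calls to $A$.*

**Proof:** A state is a list $U$ of at most $d$ labeled histories, and $g_U\in\mathcal F$ is the rule of $A$ after it is fed $U$. The initial state is the empty list. The transition $\texttt{next}(U,h)$ appends $(h,1-g_U(h))$, or keeps $U$ if it already has length $d$. A list is valid if its labels agree with $f$ and $A$ errs on each of its entries. Its budget is $d-|U|$. This is a $(d,1)$-tracker.

Let $H=\lfloor(BT)^{1/(d+2)}\rfloor-1$. If $H<B$, then $(BT)^{(d+1)/(d+2)}>T/2$ and the bound is trivial. Otherwise apply Lemma 4.2 with $N=2(H+1)^d$.

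A state of positive weight is determined by at most $d$ time steps, so there are at most $(T+1)^d$ such states. Each costs $O(d+1)$ operations per step. □

A general class need not have a realizable algorithm, and its strategies may be stochastic. We start from the real-valued version of Littlestone's algorithm [RST15]. Whenever its rule is not $H$-close to $\mathcal F$, we guess a mistake without waiting to see one. Related ways of keeping this rule near the class appear in [HLM21, GGKM21].

**Lemma 4.4** *Let $\alpha=1/(32H)$, and let $\mathcal F$ be a nonempty class with $d=d_\alpha(\mathcal F)<\infty$. Then $\mathcal F$ has a $(d,\alpha^{-(2d+3)})$-tracker.*

**Proof:** For a nonempty $V\subseteq\mathcal F$, a history $h$ and $1\le j\le32H$, let

$$V(h,j)=\{f\in V:(j-1)\alpha\le f(h)\le j\alpha\}.$$

Call $j$ *full* if $d_\alpha(V(h,j))=d_\alpha(V)$. Two full indices differ by at most one, since otherwise their trees could be joined into a deeper $\alpha$-tree for $V$. So the intervals of the full indices have a common point. Let $g_V(h)$ be such a point, or 0 if no index is full. If $|f(h)-g_V(h)|>\alpha$, then no interval containing $f(h)$ has a full index.

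Call $V$ *bad* if there is a finitely supported distribution $\nu_V$ on histories such that every $f\in\mathcal F$ satisfies

$$\nu_V\{h:|f(h)-g_V(h)|>\alpha\}\ge\alpha.$$

We claim that if $V$ is not bad, then $g_V$ is $H$-close to $\mathcal F$. Given a test, let $\nu$ be the distribution of the history at which $g_V$ acts in a uniformly random one of the $H$ steps. Since $V$ is not bad, some $f\in\mathcal F$ has $E_\nu|f-g_V|\le2\alpha$. Couple the runs of $f$ and $g_V$ until their actions first differ. They ever differ with probability at most $2\alpha H=1/16$, which proves the claim.

Define a randomized procedure `settle`$(V)$ as follows. While $V$ is nonempty and bad, draw $h$ from $\nu_V$ and draw $j$ uniformly. Replace $V$ by $\emptyset$ if $j$ is full, and by $V(h,j)$ otherwise. Each round lowers $d_\alpha(V)$, so there are at most $d+1$ rounds. Each round keeps a given $f\in V$ with probability at least $\alpha^2$. Hence the output contains $f$ with probability at least $\alpha^{2d+2}$.

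The states of the tracker are the nonempty sets that are not bad, together with $\emptyset$. The state $\emptyset$ carries any fixed member of $\mathcal F$ and leads only to itself. The initial distribution is that of `settle`$(\mathcal F)$. The distribution $\texttt{next}(V,h)$ is that of `settle`$(V(h,j))$ for a uniformly random $j$. A state $V$ is valid if $f\in V$, and its budget is $d_\alpha(V)$.

Suppose that $V$ is valid and $h$ is a mistake of $g_V$. With probability at least $\alpha$ the chosen interval contains $f(h)$, and then its index is not full. With further probability at least $\alpha^{2d+2}$, the procedure `settle` keeps $f$. The result is a valid state of smaller budget. □

Lemmas 4.2 and 4.4 give the general upper bound.

**Theorem 4.5** *Let $\mathcal F$ be any nonempty class of strategies. Let $H$ be an integer with $B\le H\le T$, and assume that $d=d_{1/(32H)}(\mathcal F)$ is finite. Then*

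$$R_{\mathcal F}(T,B)=O\big((d+1)^2HN_{\mathcal F}(H)\log^2T+BT/H\big).$$

## 5 Lower Bounds

In this section the strategies are memoryless, and all the hard environments are finite POMDPs.

The first construction alternates between testing the agent and paying it. One outcome of the test earns a bonus, of order $B$ in total. We hide the bonus in two ways: we spread it over $H$ steps, and we make the noise in the rewards persist for about $B$ steps. Persistent noise is also used in the lower bound of [JOA10], and the information argument is that of [ACFS02].

**Theorem 5.1** *Let $\mathcal F$ be a class of memoryless strategies. Assume that $H\ge B$, that $N_{\mathcal F}(H)\ge2$, and that $48H\le T\le H^2N_{\mathcal F}(H)/B$. Then*

$$R_{\mathcal F}(T,B)\ge\frac{BT}{1536H}.$$

**Proof:** Let $n=N_{\mathcal F}(H)$. Take strategies $f_1,\ldots,f_n$ and a deterministic test that witness this value. We view the test as a tree with an observation at each internal node and a guess at each leaf. Let $s_i$ be the probability that $f_i$ reaches a leaf with guess $i$. The average of the $s_i$ is at least $3/4$. Put

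$$b=\lceil B/2\rceil,\qquad q=\lceil H/b\rceil,\qquad L=H+qb,\qquad\Delta=\frac B{16H}.$$

Then $H\le qb\le2H$ and $L\le3H$.

The POMDP $M_i$ runs in cycles of $L$ steps. In the first $H$ steps of a cycle the agent walks down the tree, and every reward is $1/2$. Then come $q$ segments of $b$ steps each, in which the observation is fixed and the actions have no effect. For each segment one coin is tossed, and all $b$ rewards of the segment equal its outcome, 0 or 1. The coin has mean $1/2+\Delta$ if the leaf reached in this cycle has guess $i$, and mean $1/2$ otherwise. In $M_0$ all the coins are fair.

We first check that in $M_i$ the strategy $f_i$ sustains $\rho_i=1/2+s_i\Delta qb/L$ with span $B$. Let $\psi(h)$ be the expected sum of $\rho_i-r$ over the remaining steps of the current cycle, when $f_i$ is followed from $h$. At the start of a cycle $\psi=0$, so $\psi$ satisfies (1) with equality.

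The history determines the coin for at most $b-1$ of the remaining steps. All the other remaining rewards have conditional means in $[1/2,1/2+\Delta]$, an interval that also contains $\rho_i$. Hence $|\psi|\le\Delta L+(b-1)/2\le B/2$, and we can take $\phi=\psi+B/2$.

Now fix an agent. There are $k=\lfloor T/L\rfloor\ge16$ complete cycles. Let $X_i$ be the number of these in which the leaf has guess $i$, and let $E_i$ denote expectation in $M_i$.

The Kullback–Leibler divergence from a fair coin to a coin of mean $1/2+\Delta$ is at most $4\Delta^2$. By the chain rule, the divergence from the law of the first $k$ cycles in $M_0$ to their law in $M_i$ is at most $4\Delta^2qE_0[X_i]$. By Pinsker's inequality,

$$E_i[X_i]\le E_0[X_i]+k\sqrt{2\Delta^2qE_0[X_i]}.$$

We average over $i$, using $\sum_iX_i=k$, the concavity of the square root, and $qk\le2T/B$:

$$\frac1n\sum_iE_i[X_i]\le\frac kn+k\sqrt{\frac{2\Delta^2qk}n}\le\frac k2+k\sqrt{\frac{BT}{64H^2n}}\le\frac{5k}8.$$

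In $M_i$ the expected regret of the complete cycles is $\Delta qb\,(ks_i-E_i[X_i])$. The expected regret of the last, incomplete cycle is at least $-\Delta qb$. On average over $i$, the regret is therefore at least

$$\Delta qb\Big(\frac k8-1\Big)\ge\frac B{16}\cdot\frac k{16}.$$

Since $k\ge T/(6H)$, the theorem follows. □

The second bound is the usual adversary of online learning [Lit88, RST15], placed inside a POMDP.

**Theorem 5.2** *Let $\mathcal F$ be a class of memoryless strategies with $d_\alpha(\mathcal F)\ge T$. Then $R_{\mathcal F}(T,B)\ge\alpha T/4$.*

**Proof:** Choose a uniformly random path in an $\alpha$-tree of depth $T$. The POMDP cycles through the internal nodes of this path, whatever the actions are. At a node labeled $(o,s)$ it shows $o$, and for action $a$ it pays

$$\frac12+\frac\sigma2\Big(a-s-\frac\alpha2\Big)\in[0,1].$$

Here $\sigma=1$ if the path turns right at the node, and $\sigma=-1$ otherwise. The strategy at the leaf has expected reward at least $1/2+\alpha/4$ in every step, so it sustains this value with $\phi=0$. In each of the first $T$ steps, $\sigma$ is independent of the node and of the agent's action. So the agent's expected reward is $1/2$ per step. □

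## 6 The possible rates

We first combine the upper and lower bounds.

**Theorem 6.1** *Let $\mathcal F$ be a class of memoryless strategies, and let $T\ge10^4B$. Let $H^*$ be the least integer $H\ge B$ with $H^2N_{\mathcal F}(H)\ge BT$. Assume that $N_{\mathcal F}(H^*)\ge2$ and that $d=d_{1/(32H^*)}(\mathcal F)$ is finite. Then, with absolute constants,*

$$\Omega\Big(\frac{BT}{H^*}\Big)\le R_{\mathcal F}(T,B)\le O\Big(\frac{BT}{H^*}(d+1)^2\log^2T\Big).$$

**Proof:** We have $H^*\le\lceil\sqrt{BT}\rceil\le T/48$, so Theorem 5.1 gives the lower bound. If $H^*=B$, the upper bound is trivial. Otherwise apply Theorem 4.5 with $H=H^*-1\ge H^*/2$, for which $HN_{\mathcal F}(H)<BT/H$. □

Define the *growth exponent* of $\mathcal F$ by

$$\beta=\limsup_{H\to\infty}\frac{\log N_{\mathcal F}(H)}{\log H}\in[0,\infty].$$

When $\beta$ is finite, the factor $d$ in Theorem 6.1 is only logarithmic.

**Lemma 6.2** *Let $\mathcal F$ be a class of memoryless strategies. If $d_\alpha(\mathcal F)\ge k\ge1$, then $N_{\mathcal F}(k\lceil2\alpha^{-2}\ln4k\rceil)\ge2^k$. Consequently, if $\beta<\infty$, then $d_\alpha(\mathcal F)=O(\log(2/\alpha))$, with a constant that depends on $\mathcal F$.*

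**Proof:** Walk down an $\alpha$-tree of depth $k$. At a node $(o,s)$, show $o$ for $\lceil2\alpha^{-2}\ln4k\rceil$ steps, and turn right if the fraction of ones exceeds $s+\alpha/2$. By Hoeffding's inequality, the strategy of a leaf makes a wrong turn at a given node of its path with probability at most $1/(4k)$. This proves the first claim. The second follows from $N_{\mathcal F}(H)=O(H^{\beta+1})$. □

In particular, if $\mathcal F$ contains two distinct memoryless strategies, then $N_{\mathcal F}(H)\ge2$ for all large $H$.

**Theorem 6.3** *Let $\mathcal F$ be a class of at least two memoryless strategies.*

1. *For fixed $B$, we have $R_{\mathcal F}(T,B)=o(T)$ if $d_\alpha(\mathcal F)$ is finite for every $\alpha$, and $R_{\mathcal F}(T,B)=\Theta(T)$ otherwise.*
2. *For fixed $B$,*
$$\limsup_{T\to\infty}\frac{\log R_{\mathcal F}(T,B)}{\log T}=\frac{\beta+1}{\beta+2},$$
*where the right side is 1 if $\beta=\infty$.*
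3. *If $N_{\mathcal F}(H)=\Theta(H^\beta)$ with $\beta<\infty$, then for all $B$ and all $T\ge c_{\mathcal F}B^{\beta+1}$,*
$$\Omega\big((BT)^{\frac{\beta+1}{\beta+2}}\big)\le R_{\mathcal F}(T,B)\le O\big((BT)^{\frac{\beta+1}{\beta+2}}\log^4T\big).$$
*The constant $c_{\mathcal F}$ and the implied constants depend only on $\mathcal F$.*

**Proof:** If every $d_\alpha$ is finite, Theorem 4.5 gives $\limsup_TR_{\mathcal F}(T,B)/T=O(B/H)$ for every $H\ge B$. Otherwise Theorem 5.2 applies. This proves the first part.

For the second part, the upper bound is trivial when $\beta=\infty$. If $\beta<s<\infty$, take $H=\lceil T^{1/(s+2)}\rceil$. Theorem 4.5 and Lemma 6.2 then give regret $O(T^{(s+1)/(s+2)}\log^4T)$.

For the lower bound let $0\le s<\beta$, or let $s=0$ if $\beta=0$. There are infinitely many $H$ with $N_{\mathcal F}(H)\ge\max\{2,H^s\}$. For each sufficiently large one, Theorem 5.1 applies with $T=\lfloor H^{s+2}/B\rfloor$, and gives regret $\Omega(T^{(s+1)/(s+2)})$.

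For the third part choose $c_1>0$ with $N_{\mathcal F}(H)\ge c_1H^\beta$ for all $H$, and take $H=\lceil(BT/c_1)^{1/(\beta+2)}\rceil$. Then $H^2N_{\mathcal F}(H)\ge BT$. If $c_{\mathcal F}$ is large enough, we also have $B\le H\le T/48$ and $N_{\mathcal F}(H)\ge2$. The bounds follow from Theorem 5.1, Theorem 4.5 and Lemma 6.2. □

We finish by computing $\beta$ in the two main cases. For a deterministic memoryless class, $C_{\mathcal F}$ is the thicket shatter function of Bhaskar [Bha21]. Its growth exponent is known to be an integer; Bhaskar also credits this fact to Freitag and Mubayi. We include a proof of the two-sided estimate that we need.

**Lemma 6.4** *Let $\mathcal F$ be a nonempty class of deterministic memoryless strategies with mistake bound $d$. Then $N_{\mathcal F}(H)=\Theta(H^\beta)$ for an integer $\beta\le d$.*

**Proof:** It suffices to estimate $C_{\mathcal F}(H)$. For $n\ge2$ define the *$n$-height* of a class recursively. It is at least 0 if the class is nonempty. It is at least $k+1$ if some finite decision tree on observations has $n$ leaves, each reached by a subclass of $n$-height at least $k$.

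The $n$-height is monotone in the class and nonincreasing in $n$. The 2-height is at most $d$, since the observation at which the paths to two leaves separate can serve as the root of a mistake tree. Let $k^*$ be the least $n$-height of $\mathcal F$ over all $n$, and let $n_0$ attain it.

We claim that a class of $n_0$-height at most $k$ reaches $O(H^k)$ leaves in any tree of depth at most $H$, with a constant that depends only on $n_0$ and $k$. Call a node *high* if the subclass reaching it has $n_0$-height $k$. The ancestors of a high node are high, and there are no $n_0$ pairwise incomparable high nodes. So the high nodes lie on fewer than $n_0$ paths from the root. This settles the case $k=0$. For $k>0$, the leaves that are not high lie in $O(n_0H)$ subtrees whose roots are not high, and the claim follows by induction. Thus $C_{\mathcal F}(H)=O(H^{k^*})$.

Conversely, we claim that a class of $2^m$-height at least $k$ reaches $m^k$ leaves in some tree of depth at most $km$. For $k\ge1$, mark the $2^m$ leaves given by the definition. Descend from the root, always moving to a child that holds at least half of the remaining marked leaves. This path has at least $m$ nodes at which both children hold marked leaves.

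Query the observations of the first $m$ such nodes in order, and stop at the first answer that leaves the path. Each of the $m$ exits is taken by all the strategies that reach some marked leaf, and hence by a subclass of $2^m$-height at least $k-1$. The claim follows by induction. For $H\ge k^*\ge1$, taking $m=\lfloor H/k^*\rfloor$ gives $C_{\mathcal F}(H)\ge\lfloor H/k^*\rfloor^{k^*}$. So $\beta=k^*$. □

Every integer occurs. Over infinitely many observations, consider the strategies that play 1 on at most $d$ observations. This class has a realizable algorithm with mistake bound $d$, which predicts 1 only where it has already seen the label 1. Showing $H$ distinct observations gives $C_{\mathcal F}(H)\ge\binom Hd$, so $\beta=d$. For $d\ge1$ this shows that the exponent in Theorem 4.3 is optimal. Finite classes have $\beta=0$.

Call a memoryless class $\{f_\theta:\theta\in[0,1]^k\}$ *smooth* if $\sqrt{f_\theta(o)}$ and $\sqrt{1-f_\theta(o)}$ are Lipschitz in $\theta$, uniformly in $o$. Call it *nondegenerate* if, for some observations $o_1,\ldots,o_k$, the set of vectors $(f_\theta(o_1),\ldots,f_\theta(o_k))$ contains a cube of positive volume.

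One example is the class of logistic strategies $f_\theta(o)=1/(1+e^{-\langle\theta,x(o)\rangle})$, with bounded features $x(o)$ that span $\mathbb R^k$. Another is the class of all memoryless strategies on $k$ observations, written as $f_\theta(o)=\sin^2(\pi\theta_o/2)$.

**Lemma 6.5** *A smooth, nondegenerate class with $k\ge1$ parameters has $N_{\mathcal F}(H)=\Theta(H^{k/2})$.*

**Proof:** For the lower bound, take a grid in the cube whose spacing is a large constant times $H^{-1/2}$. Show each $o_i$ for $\lfloor H/k\rfloor$ steps. By Hoeffding's inequality, rounding the observed frequencies recovers the grid point with probability at least $3/4$.

For the upper bound, let $\theta$ and $\theta'$ be at distance at most a small constant times $H^{-1/2}$. At every observation their action distributions have Hellinger affinity at least $1-1/(32H)$. On any $H$-step test their continuations therefore have affinity at least $31/32$, and so they are within total variation distance $1/4$.

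Cover $[0,1]^k$ by $m=O(H^{k/2})$ balls of this radius. Given a test that identifies $n$ strategies, replace each strategy by the center of its ball. The success probability remains at least $1/2$. It is now at most $m/n$, since there are at most $m$ distinct strategies. Hence $n\le2m$. □

The two lemmas and Theorem 6.3 give the rates announced in the introduction.

**Theorem 6.6** *Let $\mathcal F$ be a class of at least two memoryless strategies, and let $T$ be sufficiently large in terms of $\mathcal F$ and $B$. Below, $\tilde\Theta$ hides constants that depend on $\mathcal F$ and a factor of at most $\log^4T$.*

1. *If $\mathcal F$ is deterministic and has no finite mistake bound, then $R_{\mathcal F}(T,B)=\Theta(T)$.*
2. *If $\mathcal F$ is deterministic and has mistake bound $d$, then $R_{\mathcal F}(T,B)=\tilde\Theta((BT)^{(\beta+1)/(\beta+2)})$ for an integer $0\le\beta\le d$. Every nonnegative integer $\beta$ occurs for some class.*
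3. *If $\mathcal F$ is smooth and nondegenerate with $k$ parameters, then $R_{\mathcal F}(T,B)=\tilde\Theta((BT)^{(k+2)/(k+4)})$.*

---

1. Set $W$ to the initial distribution of the tracker.
2. Draw a state with probability proportional to $W$, and let $G$ be its strategy.
3. Follow $G$ until it becomes inactive or $H$ steps have passed. Let $S$ be the set of histories at which it acted.
4. For every state $U$ of positive weight, let $W'(U)=y_UW(U)$.
5. Set $W=W'+\frac1T\sum_U\sum_{h\in S}W'(U)\,\texttt{next}(U,h)$, and return to step 2.

Figure 1: Algorithm `pursue`$(\rho)$.

```
u ← 1;  j ← 0;
WHILE fewer than T steps have been taken DO
    E ← P + ε·2^j;  ρ ← u − E/2^j;
    run a fresh copy of pursue(max{ρ,0}) for 2^j steps, stopping early
        if the sum of (ρ − r) in this trial exceeds E, or at time T;
    IF the sum exceeded E
        THEN u ← ρ;  j ← j − 1;      /* the target was too high */
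        ELSE j ← j + 1;              /* probe closer to u */
END-WHILE
```

Figure 2: Algorithm `search`. The constants $P$ and $\epsilon$ are those of Lemma 4.1.
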